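# Two Critical Widths for Undersmoothed Kernel Entropy Estimators

Claude

*Autonomous unpublished manuscript*

***Abstract*—We find the deterministic widths $w_N\to0$ at which a step-kernel estimator $\int g_N(\hat p)$, built from $N$ independent and identically distributed (i.i.d.) samples, can be consistent for the entropy of every density on $[0,1]$ with finite entropy and $\int\Phi(p)<\infty$. For continuous nondecreasing $\Phi\ge1$ with $\log\Phi(e^t)$ eventually convex, only two answers occur. If $\int_1^\infty x^{-3/2}\log\Phi(x)\,dx$ converges, the condition is $Nw_N\log N\to\infty$. If it diverges, the condition is $w_N\ge N^{-1-o(1)}$. Each lower bound is witnessed by two densities that do not depend on $N$. The same thresholds govern uniform estimation of the smoothed entropy, by arbitrary estimators, under bounds on $\int\Phi(p)$.**

***Index Terms*—Consistency, differential entropy, Krein's condition, lower bounds, weighted polynomial approximation.**

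## I. Introduction

Entropy can be estimated from samples too sparse to reveal the distribution that produced them. For distributions on $m$ bins this was shown by Paninski [8]. The exact requirement, $N\log N/m\to\infty$, goes back to Valiant and Valiant [12], and minimax rates are given in [5], [13]. Paninski and Yajima [9] carried the phenomenon over to densities. They study estimators $\int g(\hat p)$, where $\hat p$ is a step-kernel density estimate of width $w$. A suitable $g$ estimates the entropy of the smoothed density uniformly when $Nw$ is bounded below, or tends to zero at some unspecified slow rate.

The discrete results suggest that the limit of this method is $w\asymp1/(N\log N)$, but they leave two questions open. First, their lower bounds use distributions that change with $N$ and oscillate from bin to bin. They do not address consistency at a fixed density, where the admissible widths for density estimation are known exactly: $w\to0$ and $Nw\to\infty$ [2]. Second, these distributions are increasingly peaked, and it is unclear which restriction on the peaks removes the barrier. A similar issue arises in the work of Han *et al.* [3] on smooth densities, whose lower bound loses a logarithmic factor when smoothness is measured in $L^\infty$ instead of $L^r$, $r<\infty$.

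We answer both questions for densities on an interval. Suppose that the peaks are restricted by $\int\Phi(p)<\infty$, for a weight $\Phi$ as in the abstract. The critical width is then $1/(N\log N)$ or $N^{-1-o(1)}$, and Krein's integral from the Stieltjes moment problem decides which. Even the assumption $\int\exp(p^{0.49})<\infty$ leaves the barrier at $1/(N\log N)$, while $\int\exp(p^{0.5})<\infty$ removes it.

The main step is an example. For every $c>0$ we construct two fixed monotone densities with different entropies, under which all translation-invariant additive statistics of range $c/(N\log N)$ have asymptotically equal characteristic functions. No moment condition is placed on the statistic.

The sufficiency of $Nw\log N\to\infty$, and its worst case necessity over all distributions, are kernel forms of the known discrete results. Our contributions are the dichotomy and the lower bounds at fixed densities. We borrow polynomial estimators from [5], [13], moment matching from [10], [12], [13], an infinite product from Ingham [4], and the spectral treatment of characteristic functions from Nagaev [7].

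## II. Main Results

Let $s_1,\dots,s_N$ be i.i.d. from a density $p$ on $[0,1]$. Write $h(x)=-x\log x$ and $H(p)=\int h(p)$. For $0<w\le1$ let $k_w=w^{-1}1_{[-w/2,w/2]}$. The estimators of [9] are

$$\hat H_g=\int_{\mathbb R}g(\hat p(s))\,ds,\qquad \hat p(s)=\frac1N\sum_{j=1}^Nk_w(s-s_j),$$

where $g$ may depend on $N$ and is normalized by $g(0)=0$.

A *weight* is a continuous nondecreasing function $\Phi:[0,\infty)\to[1,\infty)$. It is *regular* if $\log\Phi(e^t)$ is convex for large $t$. Put

$$K(\Phi)=\int_1^\infty\frac{\log\Phi(x)}{x^{3/2}}\,dx.$$

Let $\mathcal P_\Phi(R)$ be the set of densities with finite entropy and $\int_0^1\Phi(p)\le R$, and let $\mathcal P_\Phi=\bigcup_R\mathcal P_\Phi(R)$.

For a finite configuration of points $\xi\subset\mathbb R$, let $\xi_s=(\xi-s)\cap[0,w)$. A *local statistic of range $w$* is

$$S(\xi)=\int_{\mathbb R}G(\xi_s)\,ds,$$

where $G$ is real and measurable, $G(\emptyset)=0$, and the integral converges absolutely for every $\xi$. The function $G$ may depend on $N$ in any way. Examples are $\hat H_g$ and the number of points $\#\xi$. So is $\int g(\hat p)$ for any bounded kernel supported in an interval of length $w$, if $g$ is locally bounded. A local statistic of one range is also local for every larger range.

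Throughout, $N$ is large, and constants $C$ never depend on $N$, $w$, $p$ or $G$. We prove two upper bounds, then construct the pairs of densities, and then show that these pairs defeat estimation.

*Lemma 1 (Upper Bound, All Densities):* There is a $g$ with

$$\sup_pE\big(\hat H_g-H(p*k_w)\big)^2\le C\big[(Nw\log N)^{-2}+N^{-1/2}\big].$$

*Proof:* Let $B_{j,m}(u)=\binom mju^j(1-u)^{m-j}$. We first show that if $Q=\sum_jb_jB_{j,m}$ has degree at most $n\le m/2$ and $|Q|\le1$ on $[0,1]$, then

$$|b_j|\le Ce^{2n^2/m}.\tag{1}$$

The coefficients $b_0,b_m$ are values of $Q$. For $0<j<m$, put $u=j/m$, $z=e^{i\theta}u/(1-u)$ and $y=2\sqrt{u(1-u)}\,|\sin(\theta/2)|$. Then $|1+z|=(1+|z|)\sqrt{1-y^2}$. Bernstein's bound on ellipses with foci $0,1$ gives $|Q(z/(1+z))|\le\big(\frac{1+y}{1-y}\big)^{n/2}$. Cauchy's formula for $(1+z)^mQ(z/(1+z))=\sum_jb_j\binom mjz^j$ yields

$$|b_j|B_{j,m}(u)\le\frac1{2\pi}\int_{-\pi}^{\pi}(1-y^2)^{m/4}\Big[(1+y)^{m/4+n/2}(1-y)^{m/4-n/2}\Big]d\theta.$$

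The bracket is largest at $y=2n/m$, where it is at most $e^{2n^2/m}$. The other factor has integral at most $C/\sqrt{mu(1-u)}\le C'B_{j,m}(u)$, by Stirling's formula. This proves (1).

Let $n$ be the largest power of two with $n^2\le(N\log N)/32$. The best degree-$n$ approximation $P_n$ to $h$ on $[0,1]$ has error $O(n^{-2})$ [11], [13]. Markov's inequality, applied to the differences $P_{2^{l+1}}-P_{2^l}$, gives $|P_n'|\le C\log n$. Write $P_n-P_n(0)=\sum_ja_jB_{j,N}$ and set

$$g\Big(\frac j{Nw}\Big)=\frac{a_j}w+\frac j{Nw}\log w.$$

Since $H(p*k_w)=\log w+w^{-1}\int h(w\,p*k_w)$, the bias is at most $C/(wn^2)$. Moving one sample changes $\hat H_g$ by at most $2\max_j|a_{j+1}-a_j|$, so the variance is at most $N\max_j|a_{j+1}-a_j|^2$, as in [9]. Finally, $P_n'=\sum_jN(a_{j+1}-a_j)B_{j,N-1}$, so (1) bounds the variance by $CN^{-3/4}\log^2N$. ∎

*Lemma 2 (Upper Bound, Divergent Case):* Let $\Phi$ be regular with $K(\Phi)=\infty$. Suppose that $N^{1+\alpha}w_N\to\infty$ for every $\alpha>0$. There are $g_N$ and $\epsilon_N\to0$ such that, for all $R$,

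$$\sup_{p\in\mathcal P_\Phi(R)}E\big(\hat H_{g_N}-H(p*k_{w_N})\big)^2\le\epsilon_NR^2.$$

*Proof:* The slope of $\log\Phi(e^t)$ tends to infinity, since otherwise $K(\Phi)<\infty$. So $\Phi$ outgrows every power. Replacing $\Phi$ by $\max\{\Phi,\Phi(x_0)\}$ with $x_0$ large changes it by a bounded factor, and makes both $\Phi$ and $\log\Phi(e^t)$ convex everywhere.

We use the theorem of Izumi–Kawata and Carleson [1], [6, Thm. 1.4]. Let $W:\mathbb R\to(0,1]$ be even and continuous and decay faster than every power. Suppose that $-\log W(e^t)$ is convex and $\int_0^\infty(1+r^2)^{-1}\log W(r)\,dr=-\infty$. Then every continuous $f$ with $fW\to0$ at infinity is a limit of polynomials in the norm $\sup|fW|$.

Take $W(r)=1/\Phi(r^2)$ and $f(r)=h(r^2)$, and fix $\epsilon>0$. After symmetrizing and removing the constant term, we obtain $P(x)=\sum_{l=1}^Lc_lx^l$ with $|P-h|\le\epsilon\Phi$ on $[0,\infty)$.

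Let $U_l$ be the U-statistic with kernel $\phi=\int\prod_{j=1}^lk_w(s-s_j)\,ds$. Its mean is $\int(p*k_w)^l$. With $n(s)=Nw\hat p(s)$, we have

$$U_l=w^{-l}\binom Nl^{-1}\int\binom{n(s)}l\,ds,$$

so $\sum_lc_lU_l$ has the form $\hat H_g$. By Jensen's inequality its bias is at most $\epsilon\int_{-w/2}^{1+w/2}\Phi(p*k_w)\le2\epsilon R$.

The kernel $\phi$ is at most $w^{1-l}$, and vanishes unless its arguments lie within $w$ of each other. Let two copies $\phi,\phi'$ share $r\ge1$ arguments, and put $q=2l-r$. By the inequalities of Hölder and Young,

$$E\phi\phi'\le w^{2-2l}\int p\,(2w\,p*k_{2w})^{q-1}\le 2^{q}w^{1-r}\int p^q\le C_lw^{1-r}R.$$

Hence $\operatorname{Var}U_l\le C_lRN^{-1}\sum_{r=1}^l(Nw)^{1-r}=o(1)R$. The mean-square error is at most $(4\epsilon^2+o(1))R^2$. Now let $\epsilon\to0$ slowly enough. ∎

We turn to the lower bounds. Take finitely or infinitely many heights $0<x_1<x_2<\cdots$, lengths $\ell_j>0$ and perturbations $|\sigma_j|\le\ell_j/2$, with

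$$\sum\ell_j\le\tfrac13,\qquad\sum\ell_jx_j=1,\qquad\sum\sigma_jx_j=0,\qquad\sum\ell_jx_j^2<\infty.$$

Let $p_\pm$ be the nonincreasing density on $(0,1]$ that equals $x_j$ on an interval of length $\ell_j^\pm=\ell_j\pm\sigma_j$ and is zero elsewhere. Then $H(p_+)-H(p_-)=2\sum\sigma_jh(x_j)$.

Given $w=w_N\in[N^{-2},N^{-1}]$, define the discs

$$\Delta_j=\Big\{z\in\mathbb C:\ Nw\,\frac{|z-x_j|^2}{x_j}<\frac{\log N}{100}\Big\}.$$

We call $p_\pm$ *matched at range $w$* if $H(p_+)\ne H(p_-)$ and the following holds for all large $N$. There are indices $J\le I\le N$ and a convex open set $D\subset\bigcup_{j\le I}\Delta_j$, containing $0,x_1,\dots,x_J$, such that:

- (M1) $\ell_j\ge2N^{-1/4}$ for $j\le I$;
- (M2) $\sum_{j>J}(1+x_j)|\sigma_j|\le N^{-3}$;
- (M3) $|\sum_{j\le J}\sigma_jF(x_j)|\le N^{-3}$ whenever $F$ is analytic on $D$, $F(0)=0$ and $|\operatorname{Re}F|\le1$.

To check (M3) we use Carathéodory's inequality: if $F$ is analytic with $|\operatorname{Re}F|\le1$ on a disc of radius $\rho$, then $|F'|\le4/\rho$ at its center.

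*Lemma 3 (Matched Pair, Bounded):* For $0<\alpha\le1$ there is a pair bounded by $6$ and matched at range $N^{-1-\alpha}$.

*Proof:* Fix an integer $L>6/\alpha$. For $1\le j\le L$ put

$$x_j=\frac{6j}{L+1},\qquad\ell_j=\frac1{3L},\qquad\sigma_j=(-1)^j\binom Lj2^{-L-1}\ell_j.$$

If $F(0)=0$, then $\sum\sigma_jF(x_j)$ is a fixed nonzero multiple of an $L$th finite difference of $F$. It vanishes for $F(x)=x$. It is nonzero for $F=h$, since $h^{(L)}$ has no zero on $(0,\infty)$.

Take $I=J=L$ and $D=\{|z|<N^{\alpha/2}\}\subset\Delta_1$. Conditions (M1) and (M2) are immediate. For $F$ as in (M3), the estimates of Carathéodory and Cauchy give $|F^{(L)}|\le CN^{-L\alpha/2}=o(N^{-3})$ on $[0,6]$. ∎

*Lemma 4 (Matched Pair, Convergent Case):* If $K(\Phi)<\infty$ and $c>0$, there is a pair with $\sum\ell_j\Phi(2x_j)<\infty$ that is matched at range $c/(N\log N)$.

*Proof:* Put $\omega(r)=\log\Phi(2r^2)+\sqrt r$. This function increases, and $K(\Phi)<\infty$ gives $\sum_{m\ge0}2^{-m}\omega(2^m)<\infty$. In particular $\omega(r)=o(r)$. Let $n_m=\lceil21\,\omega(2^{m+3})\rceil$, choose $m_0$ with $\sum_{m\ge m_0}e2^{-m}n_m\le1$, and define

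$$\psi(\zeta)=\prod_{m\ge m_0}\left(\frac{\sin(e2^{-m}\zeta)}{e2^{-m}\zeta}\right)^{n_m}.$$

The function $\psi$ is entire and even, real on the real axis, and positive on the imaginary axis. We have $|\sin z/z|\le e^{|\operatorname{Im}z|}\min(1,1/|z|)$. Using the second term of the minimum for the $m$ with $2^m\le|\zeta|<2^{m+1}$ gives

$$|\psi(\zeta)|\le C\exp\big(|\operatorname{Im}\zeta|-21\,\omega(4|\zeta|)\big).\tag{2}$$

Define $\delta$ by $\pi/\delta=1+400\sqrt c$, and for $j\ge1$ set

$$x_j=(\delta j)^2,\qquad\ell_j=\epsilon e^{-\omega(\delta j)},\qquad\sigma_j=\epsilon'(-1)^j\psi(\delta j).$$

Choose $\epsilon>0$ so that $\sum(1+x_j)\ell_j\le1/12$, and then $\epsilon'>0$ so that $|\sigma_j|\le\ell_j/2$. Enlarge one $\ell_j$ with $x_j\ge4$ until $\sum\ell_jx_j=1$. Then $\sum\ell_j\le1/3$, and $\sum\ell_j(x_j^2+\Phi(2x_j))<\infty$.

For $F$ with $F(0)=0$, the function

$$\frac{\epsilon'\pi\,\psi(\zeta)F(\zeta^2)}{\delta\sin(\pi\zeta/\delta)}$$

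has residue $\sigma_jF(x_j)$ at $\zeta=\pm\delta j$. Let $Q$ be the rectangle $|\operatorname{Re}\zeta|\le X=\delta(J+\frac12)$, $|\operatorname{Im}\zeta|\le Y$, where $J$ is an integer and $Y\ge1$. The modulus of the sine is at least $\sinh(\pi Y/\delta)$ on the horizontal sides, and equals $\cosh(\pi\operatorname{Im}\zeta/\delta)$ on the vertical sides. By (2), the integral around $\partial Q$ is at most

$$C\max_{\partial Q}|F(\zeta^2)|\,\Big(Xe^{-400\sqrt c\,Y}+Ye^{-21\omega(4X)}\Big).\tag{3}$$

First let $X=Y\to\infty$. The choice $F(z)=z$ gives $\sum\sigma_jx_j=0$. The choice $F(z)=z/(z+v^2)$, $v>0$, adds poles at $\zeta=\pm iv$ and gives

$$\sum_j\sigma_j\frac{x_j}{x_j+v^2}=-\frac{\epsilon'\pi v\,\psi(iv)}{2\delta\sinh(\pi v/\delta)}<0.$$

Since $h(x)=\int_0^\infty\big(\frac x{x+y}-\frac x{1+y}\big)dy$, Fubini's theorem shows that $\sum\sigma_jh(x_j)<0$. So the entropies differ.

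Now let $J$ be the least integer with $\omega(4\delta J)\ge\frac15\log N$. Then $J=O(\log^2N)$ and $J/\log N\to\infty$. Put $I=3J$, $Y=(\log N)/(100\sqrt c)$ and

$$D=\{\zeta^2:|\zeta|<\delta I,\ |\operatorname{Im}\zeta|<2Y\}=\{z:|z|<x_I,\ |z|-\operatorname{Re}z<8Y^2\}.$$

This set is convex. Given $\zeta^2\in D$ with $\operatorname{Re}\zeta\ge0$, choose $1\le j\le I$ with $|\zeta|\le\delta j\le|\zeta|+\delta$. Then

$$\frac{|\zeta^2-x_j|}{\sqrt{x_j}}\le2|\zeta-\delta j|\le4\sqrt2\,Y+2\delta<10Y,$$

which says that $\zeta^2\in\Delta_j$.

For $j\le I\le4(J-1)$ we have $\ell_j\ge\epsilon N^{-1/5}$, which gives (M1). By (2), the sum in (M2) is at most $Ce^{-20\omega(4\delta J)}\le CN^{-4}$.

For $F$ as in (M3), the function $F(\zeta^2)$ is analytic within distance $1$ of $Q$, with real part bounded by $1$. Its modulus on $Q$ is therefore at most $4(X+Y)$. So (3) is $O(N^{-4}\log^4N)$, which gives (M3). ∎

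The next lemma is the main step. We will see that a flat stretch of height $x$ and length $\ell$ contributes a factor $e^{\ell\Lambda(x)}$ to the characteristic function of a local statistic. Unless that characteristic function is negligible, $\Lambda$ continues analytically to $D$, where (M3) applies.

*Lemma 5 (Lower Bound, Local Statistics):* If $p_\pm$ are matched at range $w$, then

$$\sup_S\big|E_{p_+}e^{iS}-E_{p_-}e^{iS}\big|\le CN^{-1/2},$$

where $S$ runs over all local statistics of range $w$, evaluated on $N$ i.i.d. samples.

*Proof:* *Step 1: Poisson sampling.* Let $Z_\pm(S)=Ee^{iS(\xi)}$, where $\xi$ is a Poisson process of intensity $Np_\pm$. Fourier inversion gives

$$E_{p_\pm}e^{iS}=\frac{N!\,e^N}{N^N}\cdot\frac1{2\pi}\int_{-\pi}^{\pi}e^{-i\tau N}Z_\pm(S+\tau\#)\,d\tau.$$

The first factor is $O(\sqrt N)$, and $S+\tau\#$ is local of range $w$. It therefore suffices to prove $|Z_+-Z_-|\le C/N$ uniformly in $S$.

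*Step 2: A semigroup.* For $z\in\mathbb C$, define a complex measure on configurations in an interval $V$ by

$$\int f\,d\nu_z^V=e^{-Nz|V|}\sum_{n\ge0}\frac{(Nz)^n}{n!}\int_{V^n}f(\{y_1,\dots,y_n\})\,dy.$$

It has mass $1$ and total variation $e^{N|V|(|z|-\operatorname{Re}z)}$, and it factorizes over disjoint intervals. Write $\nu_z$ for the case $V=[0,w)$, and put $M=N^{1/200}$. For $z\in\Delta_j$, direct computation gives

$$\|\nu_z\|\le\Big\|\frac{d\nu_z}{d\nu_{x_j}}\Big\|_{L^2(\nu_{x_j})}=\exp\Big(\frac{Nw|z-x_j|^2}{2x_j}\Big)\le M.\tag{4}$$

On bounded measurable functions of configurations in $[0,w)$, with the supremum norm, define

$$(T_t^zf)(a)=\int\exp\Big(i\int_0^tG((a\cup b)_s)\,ds\Big)f((a\cup b)_t)\,\nu_z^{[w,w+t)}(db).$$

These operators are entire in $z$ and satisfy $T_{t+t'}^z=T_t^zT_{t'}^z$. They are contractions for real $z\ge0$, and $\|T_t^z\|\le M^{t/w}$ on $D$. Also $(T_w^zf)(a)=\int\Gamma(a,b)f(b)\,\nu_z(db)$, where $|\Gamma|=1$ and $\Gamma$ does not depend on $z$.

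Let $s_*+w$ be the left endpoint of the step of height $x_n$. Sliding the window from left to right gives

$$Z_\pm=E\Big[e^{i\int_{-\infty}^{s_*}G(\xi_s)ds}\,\big(T^{x_n}_{\ell_n^\pm}\cdots T^{x_1}_{\ell_1^\pm}T^0_w1\big)(\xi_{s_*})\Big].\tag{5}$$

Suppose that $\|T_{3w}^{x_j}\|\le1-N^{-1/2}$ for some $j\le I$. By (M1) and (5) with $n=I$, both $|Z_\pm|$ are at most $(1-N^{-1/2})^{\lfloor N^{3/4}/3\rfloor}$, and we are done. So assume from now on that $\|T_{3w}^{x_j}\|>1-N^{-1/2}$ for every $j\le I$.

*Step 3: The kernel is nearly of rank one.* Fix $j\le I$, and let $b_1,b_2,b_3$ be independent with law $\nu_{x_j}$. Write $\approx$ for $L^2$ distance $O(N^{-1/4})$. By the assumption, there are a configuration $a_0$ and a function $f$ of modulus one such that the following product has mean with real part above $1-N^{-1/2}$. Since the product has modulus one,

$$\Gamma(a_0,b_1)\Gamma(b_1,b_2)\Gamma(b_2,b_3)f(b_3)\approx1.$$

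Fixing a suitable value of $b_1$ gives $\Gamma(b_2,b_3)\approx u(b_2)\bar f(b_3)$ for some $u$ of modulus one. Substituting this approximation for both the second and third factors gives

$$\Gamma(a_0,b_1)u(b_1)\,\bar f(b_2)u(b_2)\approx1.$$

Fixing $b_1$ again gives $\bar fu\approx\kappa$ for a constant $|\kappa|=1$. Thus $\Gamma(a,b)\approx\kappa u(a)\bar u(b)$. By (4) and the Cauchy–Schwarz inequality, for all $z\in\Delta_j$,

$$\iint|\Gamma(a,b)-\kappa u(a)\bar u(b)|\,|\nu_z|(da)\,|\nu_z|(db)\le\varepsilon:=CM^2N^{-1/4}.\tag{6}$$

*Step 4: A simple leading eigenvalue.* For $z\in\Delta_j$, define the rank-one operator $Af=\kappa(T_w^zu)\int\bar uf\,d\nu_z$. By (4) and (6),

$$\|A\|\le M^2,\qquad\|T_{2w}^z-A\|\le\varepsilon,\qquad A^2=\lambda A\ \text{ with }|\lambda-\kappa^2|\le\varepsilon.$$

The resolvent $(\mu-A)^{-1}=\mu^{-1}(1+A/(\mu-\lambda))$ has norm $O(M^2)$ outside the discs $|\mu|<1/4$ and $|\mu-\kappa^2|<1/4$. Since $\varepsilon M^2\to0$, a Neumann series gives the same bound for every operator on the segment from $A$ to $T_{2w}^z$. The rank of a spectral projection is constant along this segment. Hence

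$$\Pi^z=1-\frac1{2\pi i}\oint_{|\mu|=1/2}(\mu-T_{2w}^z)^{-1}d\mu$$

has rank one, its eigenvalue has modulus between $3/4$ and $5/4$, and

$$\|(T_{2w}^z)^n(1-\Pi^z)\|\le CM^22^{-n}.\tag{7}$$

The formula for $\Pi^z$ does not involve $j$, so $\Pi^z$ is analytic on all of $D$.

*Step 5: The exponent.* Each $T_t^z$ commutes with $\Pi^z$, so $T_t^z\Pi^z=\chi_t(z)\Pi^z$ for an analytic scalar function $\chi_t$. We have $\chi_{t+t'}=\chi_t\chi_{t'}$ and $3/4<|\chi_{2w}|<5/4$, so no $\chi_t$ has a zero.

At $z=0$ we have $(T_t^0f)(\emptyset)=f(\emptyset)$ for every $f$. Together with (7), this gives $(\Pi^01)(\emptyset)=1$, and then $\chi_t(0)=1$.

As $D$ is convex, $\chi_t=e^{\Lambda_t}$ for a unique analytic $\Lambda_t$ with $\Lambda_t(0)=0$. By uniqueness, $\Lambda_t$ is additive in $t$. Its real part is bounded above on bounded $t$-intervals, and so is linear in $t$. An analytic function vanishing at $0$ is determined by its real part. Therefore $\Lambda_t=t\Lambda$, where $\Lambda$ is analytic on $D$, $\Lambda(0)=0$ and $|\operatorname{Re}\Lambda|\le1/w$. Applying (M3) to $w\Lambda$ gives

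$$\Big|\sum_{j\le J}\sigma_j\Lambda(x_j)\Big|\le\frac{N^{-3}}w\le\frac1N.\tag{8}$$

*Step 6: Comparison.* Replace $\ell_j^\pm$ by $\ell_j$ for all $j>J$. This changes each monotone staircase by at most $\sum_{j>J}x_j|\sigma_j|$ in $L^1$. By (M2), it changes $Z_\pm$ by $O(N^{-2})$. The two intensities now agree to the left of step $J$.

Use (5) with $n=J$. By (M1) and (7), each contraction $T^{x_j}_{\ell_j^\pm}$ is within $e^{-\sqrt N}$ of $e^{\ell_j^\pm\Lambda(x_j)}\Pi^{x_j}$. Since $J\le N$,

$$Z_\pm=\beta\exp\Big(\sum_{j\le J}(\ell_j\pm\sigma_j)\Lambda(x_j)\Big)+O(N^{-2}),$$

with the same number $\beta$ for both signs. Now (8) and $|Z_-|\le1$ give $|Z_+-Z_-|\le C/N$. ∎

Scattering the same heights over a random sawtooth gives a bound for every estimator, by the two-prior argument of [13].

*Lemma 6 (Lower Bound, Arbitrary Estimators):* Let $p_\pm$ be matched at range $w$, with $\sum\ell_j\Phi(2x_j)<\infty$. There are $R<\infty$ and $\epsilon>0$ such that, for any widths $0<v_N\le w_N$ and any estimators $\tilde H_N$,

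$$\liminf_{N\to\infty}\sup_{p\in\mathcal P_\Phi(R)}\Pr\big(|\tilde H_N-H(p*k_{v_N})|>\epsilon\big)\ge\tfrac12.$$

*Proof:* Place $m=\lfloor1/(2w)\rfloor$ teeth of length $w$ in $[0,1]$, separated by gaps of length $w$. Give them independent heights, equal to $x_j$ with probability $2\ell_j^\pm$ and to $0$ otherwise. Call the resulting function $f$. By the law of large numbers, $\int f\to1$ in probability, and $p=f/\int f$ satisfies $H(p)\to H(p_\pm)$ in probability. For a fixed large $R$, also $p\in\mathcal P_\Phi(R)$ with probability tending to one.

For $v\le w$ the smoothed teeth do not overlap. Hence

$$H(p*k_v)=H(p)+H(k_w*k_v)-\log w,$$

and the last two terms do not depend on $p$.

Observe a Poisson process of intensity $2Nf$. Under each prior the tooth counts are i.i.d., and the positions within teeth are uniform. For a set $\mathcal A$ of nonnegative integers, let

$$F(z)=\sum_{n\in\mathcal A}e^{-2Nwz}\frac{(2Nwz)^n}{n!}.$$

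By (4), $|F|\le M^2$ on $D$. The probability that a given count lies in $\mathcal A$ differs between the priors by $4\sum_j\sigma_j(F(x_j)-F(0))$. By (M2) and (M3), this is $O(M^2N^{-3})$. The laws of the whole process are thus within $O(mM^2N^{-3})=o(1)$ in total variation.

With probability tending to one the process has at least $N$ points, and $N$ of them chosen at random form an i.i.d. sample from $p$. Take $\epsilon=|H(p_+)-H(p_-)|/3$. An estimator violating the conclusion would distinguish the priors along a subsequence, which is impossible. ∎

Lemmas 3–5 give the announced example.

*Theorem 7 (Two Fixed Densities):* Let $\Phi$ be a weight with $K(\Phi)<\infty$, and let $c>0$. There are nonincreasing densities $p_+,p_-\in\mathcal P_\Phi$, independent of $N$, such that $H(p_+)\ne H(p_-)$ and

$$\sup_S\ \sup_{t\in\mathbb R}\big|E_{p_+}e^{itS}-E_{p_-}e^{itS}\big|=O(N^{-1/2}),$$

where $S$ runs over all local statistics of range $c/(N\log N)$. For each $\alpha>0$, the same conclusion holds at range $N^{-1-\alpha}$ for two densities bounded by $6$.

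We can now state the main result.

*Theorem 8 (Critical Widths):* Let $\Phi$ be a weight, assumed regular if $K(\Phi)=\infty$. Let $w_N\to0$ be deterministic. The following are equivalent.

1. There are $g_N$ such that $\hat H_{g_N}\to H(p)$ in mean square for every $p\in\mathcal P_\Phi$.
2. There are local statistics $S_N$ of range $w_N$ such that $S_N\to H(p)$ in probability for every $p\in\mathcal P_\Phi$.
3. There are $g_N$ such that $\hat H_{g_N}-H(p*k_{w_N})\to0$ in mean square, uniformly on each $\mathcal P_\Phi(R)$.
4. For each $R$ there are estimators $\tilde H_N$, of any form, such that $\tilde H_N-H(p*k_{w_N})\to0$ in probability, uniformly on $\mathcal P_\Phi(R)$.
5. The widths satisfy

$$\begin{cases}Nw_N\log N\to\infty,&\text{if }K(\Phi)<\infty,\\[2pt] N^{1+\alpha}w_N\to\infty\ \text{ for every }\alpha>0,&\text{if }K(\Phi)=\infty.\end{cases}$$

*Proof:* Lemmas 1 and 2 show that 5 implies 3. For $p$ of finite entropy, Jensen's inequality gives $H(p*k_w)\ge H(p)$. Since $p*k_w\to p$ almost everywhere and $h\le1/e$, Fatou's lemma gives $\limsup_{w\to0}H(p*k_w)\le H(p)$. So 3 implies 1. Clearly 1 implies 2, and 3 implies 4.

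Suppose that 5 fails. Along a subsequence we then have $w_N\le c/(N\log N)$ for some $c$ in the convergent case, or $w_N\le N^{-1-\alpha}$ for some $\alpha\in(0,1]$ in the divergent case. If 2 held, Theorem 7 would give $e^{itH(p_+)}=e^{itH(p_-)}$ for all $t$, which is false. Lemma 6, applied to the pair of Lemma 4 or Lemma 3, rules out 4. ∎

## III. Examples

*All densities of finite entropy.* With $\Phi\equiv1$ and $w_N\to0$, some choice of $g_N$ is consistent at every such density if and only if $Nw_N\log N\to\infty$. This is the counterpart for entropy of the condition $Nw_N\to\infty$ in [2]. Asking for consistency at each fixed density permits no smaller widths than asking for the uniform guarantee of [9].

*Exponential moments.* The threshold stays at $1/(N\log N)$ for $\Phi(x)=1+x^r$ with any $r>1$, and for $\Phi(x)=\exp(x^\beta)$ with $0<\beta<1/2$. For $\beta\ge1/2$ it is $N^{-1-o(1)}$. By Theorem 7, assuming that $p$ is bounded brings no further gain.

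*One logarithmic peak.* Consider the densities with $p(s)=O(\log^a(e/s))$ on $(0,1]$, where $a\ge0$. If $a\le2$, they all lie in $\mathcal P_\Phi$ for a regular weight equal to $\exp(\sqrt x/\log x)$ at large $x$, and this weight has $K(\Phi)=\infty$. If $a>2$, apply Theorem 7 with $\Phi(x)=\exp(x^{1/a})$. Monotonicity gives $s\,\Phi(p_\pm(s))\le R$, so $p_\pm(s)\le\log^a(R/s)$. The critical width for pointwise consistency over this class therefore jumps from $N^{-1-o(1)}$ to $1/(N\log N)$ as $a$ passes $2$.

*The sawtooth of [9].* The test density $p_N$ used there has $N$ teeth of height $2$, and $H(p_N*k_w)-H(p_N)=Nw$ for $w\le1/(2N)$. At $w_N=N^{-1}e^{-\sqrt{\log N}}$, Lemma 2 gives an estimator that is consistent along this sequence, and that estimates the smoothed entropy uniformly over all densities bounded by $2$. At the same width, no choice of $g_N$ is consistent at both of the unbounded densities in Theorem 7.

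## IV. Conclusion

For densities on an interval with a regular integrability constraint, the step-kernel estimators of Paninski and Yajima have one of two critical widths, selected by Krein's integral. At smaller widths no local statistic is pointwise consistent, and no estimator of any form is uniformly consistent for the smoothed entropy on every $\mathcal P_\Phi(R)$. Our argument for fixed densities slides a window along a line, and we have not extended it to higher dimensions. We also leave open the critical width for irregular weights with $K(\Phi)=\infty$.
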